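# Finding a large hidden clique against an on-line adversary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a semi-random model, due to Feige and Kilian, of a graph on the vertices $1,\ldots,n$. A set $Q$ of $k$ vertices is made a clique, each pair with exactly one end in $Q$ is forbidden with probability $q$, and an adversary decides all other pairs. We add one restriction: the adversary builds the graph vertex by vertex, in an order known to the algorithm, and for a fixed fraction of the vertices of $Q$ it does not see their random choices in advance. Under this restriction, a deterministic polynomial time algorithm almost surely lists $O(n/k)$ cliques, one of which is $Q$, whenever $k\ge C\max\{\sqrt{n/q},(\ln n)/q\}$. For fixed $q$ we obtain a list of polynomial length for all $k\ge c\sqrt n$, where $c>0$ is any constant. This extends the theorem of Alon, Krivelevich and Sudakov with no loss in the size of the clique. The case of an unrestricted adversary remains open.

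## 1 Introduction

A set of pairwise adjacent vertices of a graph is called a *clique*. For every $\delta>0$ it is NP-hard to approximate the size of the largest clique in an $n$-vertex graph within a factor of $n^{1-\delta}$ [22]. One may therefore ask how much randomness the input must contain before a large clique can be found.

Jerrum [15] and Kučera [17] considered the model $G(n,1/2,k)$, in which a clique on $k$ random vertices is added to the random graph $G(n,1/2)$. Alon, Krivelevich and Sudakov [1] proved that for any fixed $c>0$ and $k\ge c\sqrt n$ this clique can be found in polynomial time almost surely, that is, with probability $1-o(1)$. The trade-off between $c$ and the running time has since been improved, see Deshpande and Montanari [10] and Kunisky and Mao [18], but the order $\sqrt n$ has not. Feige and Krauthgamer [13] reached the same order when an adversary may delete edges outside the clique. If the edge probability is $1-q$ with $q$ small, the corresponding bound is of order $\sqrt{n/q}$, see Coja-Oghlan [9].

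All these results start from a graph that is random everywhere. Following Blum and Spencer [5], Feige and Kilian [12] proposed a model with much less randomness. Fix a $k$-subset $Q$ of $V=\{1,\ldots,n\}$. For each pair with exactly one end in $Q$ toss an independent coin, and declare the pair *forbidden* with probability $q$. An adversary then chooses any graph in which $Q$ is a clique and no forbidden pair is an edge. Since it can create $\lfloor n/k\rfloor$ indistinguishable cliques, the goal is a list of cliques containing $Q$. Feige [11] asked whether the bound of [1] can be matched in this model.

Feige and Kilian treated linear $k$. After the work of Charikar, Steinhardt and Valiant [7], it was shown by McKenzie, Mehta and Trevisan [19] that a clique of size $0.99k$ can be found for $k=\Omega(n^{2/3}/q^{1/3})$, and a list containing $Q$ for $k=\Omega(n^{2/3}/q)$. For $q=1/2$, Buhai, Kothari and Steurer [6] reached $k\ge n^{1/2+\delta}$ in time $n^{O(1/\delta)}$. They also gave evidence that their method needs $k$ to grow like $1/q$ rather than $1/\sqrt q$. If all the non-forbidden pairs leaving $Q$ must be edges and $q=1/2$, the order $\sqrt n\log^2n$ was obtained by Błasiok, Buhai, Kothari and Steurer [4], and $\sqrt{n\log n}$ by Guruswami and Wang [14].

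It is remarked in [6] that the problem becomes easier if the adversary never sees the coins. Here we consider an adaptive adversary that works *on-line*. The vertices arrive in the order $1,\ldots,n$. When $v$ arrives, the coins of the pairs $wv$ with $w<v$ are tossed. The adversary, knowing $Q$ and everything that has happened so far, then chooses the earlier neighbors of $v$. It controls all the pairs outside $Q$, and may omit any edge leaving $Q$.

We show that against such an adversary the bounds of the fully random model hold up to constant factors. For every fixed $q$ and $c>0$, a list containing $Q$ can be found in polynomial time when $k\ge c\sqrt n$. For arbitrary $q=q(n)$, a clique of size $0.99k$ can be found when $k\ge C\sqrt{n/q}$. If also $qk\ge C\ln n$, we find a list containing $Q$ whose length has the optimal order $n/k$. For the two results on lists, the adversary may even see in advance all the coins except those of $\epsilon k$ vertices of $Q$, where $\epsilon>0$ is fixed.

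To our knowledge, the best earlier bounds for on-line adversaries are those of [6] and [19]. We stress that those papers, as well as [4] and [14], let the adversary see all the coins in advance. We do not, and so we do not settle Feige's question in its original form.

The algorithm maintains an ellipsoid, and looks in the neighborhood of each arriving vertex for a fractional set that is short in the corresponding norm. The use of a common ellipsoid of small trace goes back to [7]. Our update combines a rank one step, as in Shor's space dilation method [21], with a shift that controls the trace of the inverse, as in the barrier method of Batson, Spielman and Srivastava [3]. Log-determinant potentials are also familiar from on-line learning, see, e.g., [8]. The main new point is Lemma 2.4, which bounds the total length of the sets chosen by the vertices of a clique, whatever the rest of the graph may be.

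## 2 The main result

Throughout, $0<q<1$, the set $Q$ is fixed, and $G$ is a random graph on $V$ in which $Q$ is a clique and no forbidden pair is an edge. It may depend on the coins and on additional randomness. Let $G_v$ be the subgraph induced on $\{1,\ldots,v\}$. Let $\mathcal F_v$ be the $\sigma$-field generated by $G_v$ and the coins of the pairs inside $\{1,\ldots,v\}$.

A vertex $u\in Q$ is *unforeseen* if the family of coins of the pairs $wu$, with $w<u$ and $w\notin Q$, is independent of $\mathcal F_{u-1}$. Against an on-line adversary every vertex of $Q$ is unforeseen. The algorithms receive $k$ and the labeled graph $G$, and $n$ is assumed to be large.

**Theorem 2.1** *For every $0<\epsilon\le1$ there are a constant $C$ and a deterministic polynomial time algorithm with the following property. Suppose that at least $\epsilon k$ vertices of $Q$ are unforeseen and that*
$$k\ge C\max\Big\{\sqrt{\frac nq},\ \frac{\ln n}{q}\Big\},$$
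*where $q$ may depend on $n$. Then the algorithm outputs at most $5n/(\epsilon k)$ cliques, and almost surely one of them is $Q$.*

**Theorem 2.2** *For all fixed $0<\epsilon\le1$, $0<q<1$ and $c>0$ there is a deterministic polynomial time algorithm with the following property. If $k\ge c\sqrt n$ and at least $\epsilon k$ vertices of $Q$ are unforeseen, then it outputs a list of cliques which almost surely contains $Q$.*

Conditioned on $Q$, the graph $G(n,1/2,k)$ satisfies our assumptions with $q=1/2$ and $\epsilon=1$. For $k\ge c\sqrt n$ its unique largest clique is almost surely $Q$. Thus Theorem 2.2 contains the theorem of [1].

### 2.1 The basic algorithm

The algorithm first assigns to each vertex a fractional set of earlier neighbors. It then rounds each such set to a clique, and finally improves this clique. The rounding is the local ratio method of Bar-Yehuda and Even [2]. The last stage uses the linear program studied by Nemhauser and Trotter [20] and, as in [12], relies on expansion.

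**Algorithm A**

**Input:** Positive integers $N,h$ and a graph $H$ with at most $N$ vertices, numbered $1,2,\ldots$.

1. Let $M=I$ be the $N$ by $N$ identity matrix. For each vertex $u$ with at least $h$ earlier neighbors, in increasing order, do the following.

   (a) Let $P_u$ be the set of all $x\in[0,1]^N$ with $\sum_w x(w)=h$ that are supported on the earlier neighbors of $u$. Put $M_u=M$, let $x_u$ minimize $x^tM_ux$ over $P_u$, and put $\theta_u=x_u^tM_ux_u$.

   (b) Replace $M$ by $M-\dfrac{(Mx_u)(Mx_u)^t}{2\theta_u}$.

   (c) Round each entry of $M$ to a nearest multiple of $1/N^2$, keeping $M$ symmetric, and add $I/N$.

   (d) As long as $\operatorname{tr}M^{-1}>2N$, add $I/N$ to $M$.

2. For each such $u$, view $x_u$ as a weighting of the vertices. As long as two distinct nonadjacent vertices both have positive weight, subtract the smaller of their weights from both. Let $K_u$ be the clique formed by the vertices whose weight remains positive.

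3. Put $\Lambda=\lceil4N/h\rceil$. For each such $u$, start with $K=K_u$, perform the following round $\lceil\log_2N\rceil+1$ times, and call the resulting clique $Q_u$.

   (a) Put $K^*=K$ and scan all the vertices $v$ of $H$. If the current set $K^*$ contains a vertex $w\ne v$ not adjacent to $v$, *charge* $v$ to the first such $w$. Remove a vertex from $K^*$ as soon as $\Lambda$ vertices have been charged to it. Let $R$ be the set of vertices $v$ that were not charged to any vertex.

   (b) Maximize $\sum_{v\in R}z_v$ over $z\in[0,1]^R$, subject to $z_v+z_w\le1$ for all distinct nonadjacent $v,w\in R$. Replace $K$ by the clique $\{v\in R:z_v>1/2\}$.

**Output:** All the cliques that equal $Q_u$ for at least $h/2$ vertices $u$.

The output has at most $2N/h$ members. The running time is discussed after the proof of Lemma 2.4.

### 2.2 The properties of the fractional sets

With a view to subsection 2.3, we analyze the algorithm on an induced subgraph. Let $Q'\subseteq Q$ be a fixed set. Let $U\subseteq V$ be a random set with $U\cap Q=Q'$ such that, for each $v$, the graph $G_v$ determines whether $v\in U$. We run Algorithm A on $H=G[U]$ with the order inherited from $V$, identifying each vertex with its position in $U$. For Theorem 2.1 we only need $U=V$, $Q'=Q$ and $N=n$.

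In this subsection an assertion about the algorithm holds almost surely if the probability that $|U|\le N$ and the assertion fails tends to zero.

**Proposition 2.3** *Let $Q_1$ consist of the first $h$ vertices of $Q'$, and let $T\subseteq Q'\setminus Q_1$ be a set of $g$ unforeseen vertices, where $g\to\infty$. Then almost surely at least $g/2$ vertices $u\in T$ satisfy*
$$|K_u\cap Q'|\ge h-51\sqrt{\frac{hN}{gq}} .$$

**Proof.** The argument rests on a lemma that involves no randomness.

**Lemma 2.4** *For every input, stage 1 terminates, and each $M_u$ is positive definite with $\operatorname{tr}M_u^{-1}\le2N$. If $Q'$ is any clique of $H$ and $Q_1$ consists of its first $h$ vertices, then*
$$\sum_{u\in Q'\setminus Q_1}\theta_u\le10h .$$

We first deduce the proposition. For $u\in T$ define $\chi_u\in\mathbb R^N$ as follows. If $w\in U\setminus Q'$ precedes $u$, put
$$\chi_u(w)=\begin{cases}1-1/q,& \text{if } wu \text{ is forbidden},\\ 1,&\text{otherwise.}\end{cases}$$
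All other coordinates are zero. Put $\xi_u=\chi_u^tM_u^{-1}\chi_u$. The matrix $M_u$ is computed from the vertices preceding $u$, so this makes sense whenever $u$ is among the first $N$ vertices of $U$. Otherwise put $\xi_u=0$.

The part of $U$ preceding $u$ and the matrix $M_u$ are $\mathcal F_{u-1}$-measurable. Since $u$ is unforeseen, given $\mathcal F_{u-1}$ the coordinates of $\chi_u$ are independent, with mean $0$ and variance at most $(1-q)/q$. By the bound on the trace,
$$\mathbb E(\xi_u\mid\mathcal F_{u-1})\le\frac{2N}{q},\qquad\text{and hence}\qquad \Pr\Big(\xi_u>\frac{16N}{q}\ \Big|\ \mathcal F_{u-1}\Big)\le\frac18 .\tag{1}$$
The variable $\xi_u$ is $\mathcal F_u$-measurable. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-g/32}$ at most $g/4$ vertices of $T$ have $\xi_u>16N/q$. By Lemma 2.4, at most $g/4$ vertices of $T$ have $\theta_u>40h/g$. Let $u$ be one of the remaining vertices, of which there are at least $g/2$.

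Let $\mu$ be the total weight of $x_u$ outside $Q'$. A vertex $w\notin Q'$ in the support of $x_u$ is an earlier neighbor of $u$, so $wu$ is not forbidden and $\chi_u(w)=1$. Thus $\mu=\chi_u^tx_u$, and the Cauchy–Schwarz inequality gives
$$\mu^2\le(\chi_u^tM_u^{-1}\chi_u)(x_u^tM_ux_u)=\xi_u\theta_u\le\frac{640\,hN}{gq}.$$

Every pair treated in stage 2 has at least one vertex outside $Q'$. Hence the weight removed from $Q'$ in that stage is at most the weight removed from its complement, which is at most $\mu$. So $Q'$ retains weight at least $h-2\mu$. No vertex has weight more than $1$, and therefore $|K_u\cap Q'|\ge h-2\mu$. As $2\sqrt{640}<51$, the proposition follows. $\Box$

This already gives approximate recovery, with no assumption that $qk$ is at least logarithmic. Take $U=V$, $N=n$, $g=\lfloor\delta k/2\rfloor$ and $h=k-g$. Then $h/g\le3/\delta$, and choosing the largest $K_u$ yields the following.

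**Corollary 2.5** *Let $0<\delta<1$ be fixed. If all the vertices of $Q$ are unforeseen and $k\ge180\,\delta^{-3/2}\sqrt{n/q}$, then a clique of size at least $(1-\delta)k$ can almost surely be found in polynomial time.* $\Box$

**Proof of Lemma 2.4** Write $A\preceq B$ if $B-A$ is positive semidefinite. We examine the three ways in which a positive definite $M$ changes.

Step (b) replaces $M$ by $M^{1/2}(I-\frac12yy^t)M^{1/2}$, where $y=M^{1/2}x_u/\sqrt{\theta_u}$ is a unit vector. So $M$ decreases, stays positive definite, and its determinant is halved.

In step (c) the rounding error has entries of absolute value at most $1/(2N^2)$, and hence operator norm at most $1/(2N)$. The whole step therefore adds a matrix $E$ with
$$\frac{1}{2N}I\preceq E\preceq\frac{3}{2N}I .$$
In particular it does not decrease the determinant.

Just before an addition in step (d), the eigenvalues $\lambda_i$ of $M$ satisfy $\lambda_i\ge1/(2N)$ and $\sum_i1/\lambda_i>2N$. Since $\ln(1+a)\ge a/2$ for $0\le a\le2$, the addition increases $\ln\det M$ by
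$$\sum_{i=1}^N\ln\Big(1+\frac1{N\lambda_i}\Big)\ge\frac1{2N}\sum_{i=1}^N\frac1{\lambda_i}>1 .$$

Suppose that at some moment a total of $aN$ additions have been made in steps (d). Steps (b) and (c) have each been performed at most $N$ times. Consequently $M\preceq(\frac52+a)I$, and
$$aN-N\ln2\le\ln\det M\le N\ln\Big(\frac52+a\Big).$$
This says that $e^a\le5+2a$, which forces $a<5/2$. Thus stage 1 terminates, and the sum of all the matrices added in steps (c) and (d) is at most $4I$. The inequality $\operatorname{tr}M^{-1}\le2N$ holds initially and after each step (d), so it holds for every $M_u$.

Now let $f$ be the characteristic vector of $Q_1$, and let $u\in Q'\setminus Q_1$. All the vertices of $Q_1$ are earlier neighbors of $u$, so $f\in P_u$. Since $x_u$ minimizes $x^tM_ux$ over the convex set $P_u$, we have $(f-x_u)^tM_ux_u\ge0$, that is, $f^tM_ux_u\ge\theta_u$. Step (b) for $u$ therefore decreases $f^tMf$ by
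$$\frac{(f^tM_ux_u)^2}{2\theta_u}\ge\frac{\theta_u}{2}.$$
For the other vertices step (b) does not increase $f^tMf$. This quantity starts at $h$, gains at most $4h$ in all the steps (c) and (d) together, and remains positive. Hence $\sum_{u\in Q'\setminus Q_1}\theta_u/2\le5h$. $\Box$

The proof shows that step (d) makes fewer than $5N/2$ additions in all. It also shows that the entries of each $M_u$ are multiples of $1/N^2$ of absolute value at most $5$. A convex quadratic function with rational coefficients can be minimized exactly over a rational polytope in polynomial time [16], and this covers the linear programs as well. Each subtraction in stage 2 makes some weight zero. Thus Algorithm A runs in time polynomial in $N$.

We turn to exact recovery.

**Proposition 2.6** *Suppose that $Q'$ contains at least $2h$ unforeseen vertices, and put $\ell=\lceil q^{-1}\ln(8|Q'|/h)\rceil$. If*
$$h\ge150\sqrt{\ell N}\qquad\text{and}\qquad h\ge12\,\ell\ln n,\tag{2}$$
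*then almost surely the output of Algorithm A contains $Q'$.*

**Proof.** For $Y\subseteq V\setminus Q$, let $\Gamma(Y)$ be the set of vertices of $Q'$ that form a forbidden pair with some vertex of $Y$. Put $d=h/(2\ell)$. We claim that almost surely, for all $Y\subseteq V\setminus Q$:

(i) if $|Y|=\ell$ then $|Q'\setminus\Gamma(Y)|<h/2$;

(ii) if $|Y|\le\ell$ then $|\Gamma(Y)|\ge d|Y|$.

If $|Y|=j$, the vertices of $Q'$ belong to $\Gamma(Y)$ independently, each with probability $\pi_j=1-(1-q)^j$. For $j=\ell$ the expectation of $|Q'\setminus\Gamma(Y)|$ is at most $|Q'|e^{-q\ell}\le h/8$. By Chernoff's bound, (i) fails for a given $Y$ with probability at most $(e/4)^{h/2}\le e^{-h/6}$. There are at most $n^\ell\le e^{h/12}$ such sets, and (i) follows.

Since $|Q'|\ge2h$, we have $\pi_\ell\ge15/16$. By concavity $\pi_j\ge j\pi_\ell/\ell$ for $j\le\ell$, so the expectation of $|\Gamma(Y)|$ is at least $3hj/(2\ell)$. The probability that $|\Gamma(Y)|$ is below half its expectation is at most $e^{-3hj/(16\ell)}\le n^{-2j}$. Summing over at most $n^j$ sets for each $j\ge1$ proves (ii).

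Assume from now on that (i) and (ii) hold and that $|U|\le N$. By (i), any $h/2$ or more vertices of $Q'$ have fewer than $\ell$ common neighbors in $U\setminus Q'$. Also $h\le N$, so by (2),
$$1\le\Lambda\le\frac{5N}{h}\le\frac{d}{2000}.\tag{3}$$

Call a clique $K$ of $H$ *good* if $|K\cap Q'|\ge3h/4$. We show that one round of stage 3 turns a good clique $K$ with $b=|K\setminus Q'|$ into a good clique $K'$ satisfying
$$|K'\setminus Q'|\le b/2,\qquad|Q'\setminus K'|\le2\Lambda b.\tag{4}$$

Note first that $b<\ell$. In step (a) at most $N/\Lambda\le h/4$ vertices are removed from $K^*$, so at least $h/2$ vertices of $Q'$ stay in $K^*$ throughout. Every vertex of $R\setminus Q'$ is adjacent to all of them, and hence $|R\setminus Q'|<\ell$. A vertex of $Q'$ can only be charged to a vertex of $K\setminus Q'$. Therefore $m=|Q'\setminus R|$ is at most $\Lambda b$.

Let $z$ be the solution found in step (b), and put
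$$Z=\sum_{y\in R\setminus Q'}z_y,\qquad D=\sum_{v\in R\cap Q'}(1-z_v).$$
The characteristic vector of $R\cap Q'$ is feasible, so $Z\ge D$. For $0\le a<1$ let $Y_a=\{y\in R\setminus Q':z_y>a\}$. Every $v\in\Gamma(Y_a)\cap R$ has a non-neighbor in $Y_a$, and so $1-z_v>a$. By (ii) there are at least $d|Y_a|-m$ such vertices. Integrating over $a$ gives
$$D\ge\int_0^1(d|Y_a|-m)\,da=dZ-m,$$
and hence $D\le Z\le m/(d-1)$. Using (3), we get
$$|K'\setminus Q'|\le2Z\le\frac{2\Lambda b}{d-1}\le\frac b2,\qquad|Q'\setminus K'|\le m+2D\le2m\le2\Lambda b .$$
This is (4). Since $2\Lambda b\le2\Lambda\ell\le h$ and $|Q'|\ge2h$, the clique $K'$ is good.

By (4), if we start with a good clique, then after $\lceil\log_2N\rceil$ rounds it has no vertex outside $Q'$. After one more round it equals $Q'$.

Finally, $Q'\setminus Q_1$ contains at least $h$ unforeseen vertices, so Proposition 2.3 applies with $g=h$. As $\ell\ge2/q$, (2) gives $h\ge212\sqrt{N/q}$, and thus $51\sqrt{N/q}\le h/4$. Almost surely $K_u$ is therefore good for at least $h/2$ vertices $u$. For each of them $Q_u=Q'$, so $Q'$ is in the output. $\Box$

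**Proof of Theorem 2.1** Run Algorithm A on $G$ with $N=n$ and $h=\lfloor\epsilon k/2\rfloor\ge2\epsilon k/5$. In Proposition 2.6, applied with $U=V$ and $Q'=Q$, we have $\ell\le2q^{-1}\ln(20/\epsilon)$. Hence (2) holds if $C$ is large enough in terms of $\epsilon$. The output has at most $2n/h\le5n/(\epsilon k)$ members. $\Box$

### 2.3 Reducing the constant

To prove Theorem 2.2 we pass to the common neighborhood of a few vertices of the clique, a device taken from [1]. We use the first vertices of $Q$, so that membership in the neighborhood is decided when a vertex arrives. For $S\subseteq V$, let $U(S)$ be the set of vertices that come after all the vertices of $S$ and are adjacent to all of them. By Theorem 2.1 we may assume that $k=O(\sqrt n)$.

**Algorithm B**

**Input:** The graph $G$ and the number $k\ge c\sqrt n$.

1. Put $\ell_0=\lceil q^{-1}\ln(32/\epsilon)\rceil$, and let $s$ be the least positive integer such that
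$$150^2\cdot4\ell_0(1-q)^s\le(\epsilon c/4)^2 .$$
Put $h=\lfloor\epsilon k/3\rfloor$ and $N=\lceil3(1-q)^sn\rceil$.

2. For every clique $S$ of size $s$ with $|U(S)|\le N$, run Algorithm A on $G[U(S)]$ with parameters $N,h$. Record $K\cup S$ for each clique $K$ that it returns.

**Output:** All the recorded cliques.

Since $s$ depends only on $\epsilon$, $q$ and $c$, the running time is polynomial.

Let $S$ consist of the first $s$ vertices of $Q$, and put $U=U(S)$ and $Q'=Q\setminus S$. Then $U\cap Q=Q'$, and $G_v$ determines whether $v\in U$. A vertex of $U\setminus Q$ forms no forbidden pair with $S$. The number of vertices outside $Q$ with this property is binomial with parameters $n-k$ and $(1-q)^s$. Hence almost surely $|U|\le2(1-q)^sn+k\le N$.

For large $n$, the set $Q'$ contains at least $\epsilon k-s\ge2h$ unforeseen vertices. Also $h\ge\epsilon k/4$, so the number $\ell$ in Proposition 2.6 is at most $\ell_0$. As $N\le4(1-q)^sn$, the choice of $s$ gives
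$$150^2\,\ell N\le(\epsilon c/4)^2n\le h^2 .$$
The second inequality in (2) holds because $\ell$ is bounded and $h=\Omega(\sqrt n)$. By Proposition 2.6, the run corresponding to $S$ almost surely returns $Q'$, and then $Q$ is recorded. This proves Theorem 2.2. $\Box$

## 3 Concluding remarks

Our results apply in particular to random perturbations of worst case graphs. Take any graph with a clique $Q$ of size $k\ge c\sqrt n$, and delete each edge leaving $Q$ independently with a fixed probability $q>0$, however small. All the vertices of $Q$ are then unforeseen, so a clique of size at least $k$ can almost surely be found in polynomial time. For larger cliques, Theorem 2.1 shows that a deletion probability of order $\max\{n/k^2,(\ln n)/k\}$ is enough.

The assumption that some vertices are unforeseen is used only in (1). Lemma 2.4 and the analysis of stage 3 hold against an unrestricted adversary. Such an adversary can, however, copy the neighborhood of $u\in Q$ to vertices preceding $u$. Then $M_u$ depends on $\chi_u$, and the proof of (1) breaks down. It would be very interesting to decide whether Theorem 2.2 holds with no unforeseen vertices, or at least when the order of arrival is hidden from the algorithm.

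Any extension of Theorem 2.2 to $k=o(\sqrt n)$ would also apply to $G(n,1/2,k)$, and would thus solve the main problem left open in [1].
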